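# A Short Proof of Zaslavski's Superiorization Theorem for Countable Families of Maps

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zaslavski studied a subgradient method with small summable steps for a coercive convex function, Lipschitz on a suitable ball, over the common fixed point set of countably many maps of a Hilbert space. The maps are continuous and uniformly strongly quasi-nonexpansive, and the range of one of them has boundedly compact closure. He showed that the iterates converge to a common fixed point, and that either this point is optimal or the iterates are eventually strictly Fejér monotone with respect to the optimal set. His proof relies on a convergence theorem for inexact orbits from another paper. We give a short self-contained proof under the same hypotheses, which needs only one feasible cluster point. The argument also covers his theorem on countably many convex inequalities in $R^n$, provided that the constraint functions share a Lipschitz constant on a suitable ball. An example shows that this proviso cannot be dropped.

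**Key words:** *common fixed point, Fejér monotonicity, Hilbert space, subgradient, superiorization*

**Mathematics Subject Classification:** *90C25, 47H09, 47J25*

## 1 Introduction

The iterates of a strict contraction of a complete metric space converge to its fixed point [2], and Ostrowski [16] showed that summable errors do not destroy this convergence. Butnariu, Reich and Zaslavski [9] obtained the same stability for nonexpansive maps all of whose exact orbits converge. Superiorization [8, 10] puts such stability to use: a feasibility-seeking algorithm is perturbed on purpose, in directions meant to lower an objective function.

For finitely many convex sets, Censor and Zaslavski [12] proved an alternative. Either the limit of the superiorized sequence is a constrained minimizer, or the sequence eventually moves strictly closer to a set of minimizers at every step. Barshad and Censor [3–5] obtained related results for string-averaging methods built from nonexpansive operators, with infinitely many operators in [4].

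Zaslavski [18, Theorem 4.1] established the alternative for countably many quasi-nonexpansive maps satisfying the uniformity and compactness assumptions of Section 3. At each step his method applies the available map with the largest displacement, a rule that goes back to [1, 15]. His proof is the only earlier one known to us. It bounds the iterates, rewrites the method as an inexact orbit, and then invokes a main theorem of [17], quoted as [18, Theorem 3.2]. That theorem gives convergence of inexact orbits, uniformly over all orbits starting in a ball.

We replace this reduction and the imported theorem by two short observations. First, the displacement cannot stay bounded away from zero, since the distance to a common fixed point would then become negative. By compactness, this yields one feasible cluster point. Second, once the sequence is near that point at a late time, the remaining perturbations are too small to carry it away.

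Thus we need no stability theorem for inexact orbits and no regularity statement such as [18, Lemma 3.1], which converts small displacements into a small distance to the feasible set. Nor do we have to show first that the displacements tend to zero along the whole sequence, that the distances to feasible points converge, or that a minimizer exists.

The individual tools are known. Steps 1 and 4 of our proof condense Lemma 5.1 of [18] and its use there. Step 3 is the standard cluster point principle for quasi-Fejér sequences [14], proved here in two lines. Compactness arguments of the kind used in Step 2 are classical for unperturbed methods; see [6, 7] and, for the largest displacement rule with finitely many cutters in finite dimensions, [11, Theorem 19]. Our contribution is to show that these tools, applied along a single subsequence, give the whole theorem.

## 2 Preliminaries

Throughout, $X$ is a real Hilbert space and $B(x,r)$ is the closed ball with center $x$ and radius $r$. We write $cl(D)$ for the closure of a set $D$ and $\mathrm{Fix}(T)$ for the fixed point set of a map $T$. Limits and cluster points refer to the norm topology.

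For a continuous convex function $g:X\to R^1$, we denote by $\inf(g;D)$ its infimum over $D$ and by $\operatorname{argmin}(g;D)$ the set of its minimizers over $D$. Its subdifferential at $x$ is the nonempty set

$$\partial g(x)=\{u\in X:\ g(y)\ge g(x)+\langle u,y-x\rangle \text{ for all } y\in X\}.$$

If $g$ is $K$-Lipschitz on $B(0,r)$, then

$$\|u\|\le K\quad\text{whenever } \|x\|<r \text{ and } u\in\partial g(x), \tag{2.1}$$

because $\epsilon\|u\|^2\le g(x+\epsilon u)-g(x)\le K\epsilon\|u\|$ for small $\epsilon>0$.

## 3 The Common Fixed Point Problem

Let $T_i:X\to X$, $i=1,2,\dots$, be continuous maps with

$$F:=\bigcap_{i=1}^\infty \mathrm{Fix}(T_i)\neq\emptyset.$$

We assume that they are quasi-nonexpansive:

$$\|T_i(x)-z\|\le\|x-z\|,\qquad x\in X,\ z\in \mathrm{Fix}(T_i). \tag{3.1}$$

We also impose the following condition, called (A2) in [18]. It is a uniform form of strong quasi-nonexpansiveness (cf. [7]).

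**(A)** Given $r,\gamma>0$, there is $\delta>0$ such that

$$\|T_i(x)-z\|\le\|x-z\|-\delta$$

whenever $i\ge1$, $x\in B(0,r)$, $z\in\mathrm{Fix}(T_i)\cap B(0,r)$ and $\|x-T_i(x)\|\ge\gamma$.

Further, we assume that for some index $s_0$,

$$cl(T_{s_0}(X))\cap B(0,r)\ \text{ is compact for all } r>0. \tag{3.2}$$

The indices available at time $t$ form a nonempty set $\Omega_t$, where

$$\Omega_0\subset\Omega_1\subset\cdots,\qquad \bigcup_{t=0}^\infty\Omega_t=\{1,2,\dots\}. \tag{3.3}$$

These are the assumptions of [18], except that we do not require $s_0\in\Omega_0$.

## 4 The First Main Result

Let $f:X\to R^1$ be convex and continuous, with $f(x)\to\infty$ as $\|x\|\to\infty$. Put

$$m=\inf(f;F).$$

This number is finite, since $f$ is coercive and has a continuous affine minorant. Suppose that $M,L\ge1$ and the step sizes $\alpha_t$ satisfy

$$\{x\in X:\ f(x)\le m+4\}\subset B(0,M), \tag{4.1}$$

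$$f \text{ is } L\text{-Lipschitz on } B(0,3M+2), \tag{4.2}$$

$$0<\alpha_t\le L^{-2},\qquad \sum_{t=0}^\infty\alpha_t<\infty. \tag{4.3}$$

**Initialization:** take $x_0\in B(0,M)$.

**Iterative step:** take $u_t\in\partial f(x_t)$ and put $y_t=x_t-\alpha_tu_t$. Then put $x_{t+1}=T_{j(t)}(y_t)$, where $j(t)\in\Omega_t$ is chosen so that

$$\|y_t-T_i(y_t)\|\le\|y_t-x_{t+1}\|\quad\text{for all } i\in\Omega_t. \tag{4.4}$$

Such an index exists, for instance, when $\Omega_t$ is finite.

**Theorem 4.1.** *Under the assumptions of Sections 3 and 4, every sequence $\{x_t\}_{t=0}^\infty$ generated by this algorithm converges in norm to a point $x_*\in F$, and one of the following holds:*

*(i) $f(x_*)=m$;*

*(ii) $f(x_*)>m$, and for every $\Delta_0\in(0,\,2(f(x_*)-m))$ there is an integer $k_0\ge1$ such that*

$$\|x_k-p\|^2\le\|x_{k-1}-p\|^2-\Delta_0\alpha_{k-1}$$

*for all $k\ge k_0$ and all $p\in\operatorname{argmin}(f;F)$.*

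This is Theorem 4.1 of [18], with an explicit range for $\Delta_0$.

## 5 Proof of Theorem 4.1

Let $p\in F$ and $t\ge0$. By (3.1),

$$\|x_{t+1}-p\|\le\|y_t-p\|. \tag{5.1}$$

Expanding the square and using $\langle u_t,x_t-p\rangle\ge f(x_t)-f(p)$, we get

$$\|y_t-p\|^2\le\|x_t-p\|^2-\alpha_t\big[\,2(f(x_t)-f(p))-\alpha_t\|u_t\|^2\,\big]. \tag{5.2}$$

*Step 1: boundedness.* Fix $z\in F$ with $f(z)\le m+1$. By (4.1), $\|z\|\le M$, so $x_0\in B(z,2M+1)$.

Suppose that $x_t\in B(z,2M+1)$. Then $\|x_t\|\le 3M+1$, so $\|u_t\|\le L$ by (2.1) and (4.2). By (4.3), both $\alpha_t\|u_t\|$ and $\alpha_t\|u_t\|^2$ are at most $1$. If $\|x_t\|\le M$, then $y_t\in B(z,2M+1)$ by the triangle inequality. Otherwise $f(x_t)>m+4$ by (4.1), so the bracket in (5.2) is positive for $p=z$, and again $y_t\in B(z,2M+1)$. By (5.1), $x_{t+1}$ lies in this ball too. Induction gives

$$\|y_t-z\|\le2M+1,\qquad \|u_t\|\le L\qquad\text{for all } t\ge0. \tag{5.3}$$

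*Step 2: the sequence $\{y_t\}$ has a cluster point $x_*\in F$.* Suppose that $\|y_t-x_{t+1}\|\ge\gamma>0$ for all large $t$. Then (A), with $r=3M+1$, gives $\delta>0$ such that for all large $t$,

$$\|x_{t+1}-z\|\le\|y_t-z\|-\delta\le\|x_t-z\|+L\alpha_t-\delta. \tag{5.4}$$

Since $\alpha_t\to0$, this forces $\|x_t-z\|\to-\infty$, which is absurd.

Hence $y_t-x_{t+1}\to0$ along some subsequence. By (3.3) and (4.4), along the same subsequence

$$y_t-T_i(y_t)\to0\quad\text{for every } i\ge1. \tag{5.5}$$

In particular, the corresponding points $T_{s_0}(y_t)$ are bounded. By (3.2) they converge along a further subsequence to a point $x_*$, and by (5.5) so do the points $y_t$. Continuity and (5.5) now give $T_i(x_*)=x_*$ for every $i$.

*Step 3: convergence.* By (5.1) and (5.3), $\|y_{t+1}-x_*\|\le\|y_t-x_*\|+L\alpha_{t+1}$. Hence for all $t\ge s$,

$$\|x_{t+1}-x_*\|\le\|y_t-x_*\|\le\|y_s-x_*\|+L\sum_{k>s}\alpha_k.$$

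By Step 2 and (4.3), a suitable choice of $s$ makes the right-hand side as small as we wish. Thus $x_t\to x_*$.

*Step 4: the alternative.* If (i) fails, then $f(x_*)>m$. For $p\in\operatorname{argmin}(f;F)$, the bracket in (5.2) equals $2(f(x_t)-m)-\alpha_t\|u_t\|^2$. This quantity does not depend on $p$ and tends to $2(f(x_*)-m)$, so it eventually exceeds any smaller number $\Delta_0$. Now (5.1) and (5.2), with $t=k-1$, give (ii). $\square$

## 6 The Second Main Result

Let $X=R^n$, and let $f_i:X\to R^1$, $i=1,2,\dots$, be convex functions with

$$C:=\{x\in X:\ f_i(x)\le0 \text{ for all } i\ge1\}\ne\emptyset.$$

Let the sets $\Omega_t$ be as in (3.3). Let $f$, $m$, $M$, $L$ and $\alpha_t$ be as in Section 4, with $C$ in place of $F$, and let $0<\gamma_t\to0$. Assume that for some $K>0$ and some $r>3M+1$,

$$\text{every } f_i \text{ is } K\text{-Lipschitz on } B(0,r). \tag{6.1}$$

The second algorithm of [18] superiorizes the method of subgradient projections onto the most violated constraint (for the latter, see [13, Section 5.4.2]).

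**Initialization:** take $x_0\in B(0,M)$.

**Iterative step:** take $u_t\in\partial f(x_t)$ and put $y_t=x_t-\alpha_tu_t$. Choose $j(t)\in\Omega_t$ with

$$h_t:=f_{j(t)}(y_t)\ge f_i(y_t)\quad\text{for all } i\in\Omega_t. \tag{6.2}$$

If $h_t\le\gamma_t$, put $x_{t+1}=y_t$. Otherwise take $l_t\in\partial f_{j(t)}(y_t)$ and put

$$x_{t+1}=y_t-h_t\|l_t\|^{-2}l_t.$$

**Theorem 6.1.** *Under the assumptions of this section, including (6.1), every sequence generated by this algorithm satisfies the conclusion of Theorem 4.1 with $C$ in place of $F$.*

This is Theorem 7.4 of [18] with the hypotheses used in its proof, except that $\{\gamma_t\}$ need not be summable. In [18], a condition implying (6.1) is stated in Theorem 7.3, on which that proof rests, but it is not repeated for Theorem 7.4. In agreement with that proof, we also read $\Delta_i$ as $\alpha_i$ in formula (7.12) of [18], and $x_t$ as $x_t-\alpha_tu_t$ in formula (7.18).

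*Proof.* Let $p\in C$. If $h_t>\gamma_t$, then $\langle l_t,y_t-p\rangle\ge h_t-f_{j(t)}(p)\ge h_t>0$. Hence $l_t\ne0$, and expanding the square gives

$$\|x_{t+1}-p\|^2\le\|y_t-p\|^2-h_t^2\|l_t\|^{-2}. \tag{6.3}$$

So (5.1) holds for all $t\ge0$ and $p\in C$. In Steps 1, 3 and 4 the maps $T_i$ entered only through (5.1), and these steps therefore apply with $C$ in place of $F$. In particular, (5.3) holds with some $z\in C\cap B(0,M)$. It remains to find a cluster point of $\{y_t\}$ in $C$.

Suppose that $h_t\ge\gamma>0$ for all large $t$. Then eventually $h_t>\gamma_t$, and $\|l_t\|\le K$ by (2.1), (5.3) and (6.1). Since $\|y_t-z\|+\|x_{t+1}-z\|\le4M+2$, inequality (6.3) yields (5.4) for all large $t$, with $\delta=\gamma^2K^{-2}(4M+2)^{-1}$. We have seen that this is impossible.

Thus $\liminf_{t\to\infty}h_t\le0$. As $\{y_t\}$ is bounded in $R^n$, there is a subsequence along which $\max\{h_t,0\}\to0$ and $y_t$ converges to a point $x_*$. By (3.3), (6.2) and continuity, $f_i(x_*)\le0$ for every $i$. $\square$

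**Example 6.2.** Condition (6.1) cannot be omitted. Take $n=1$, $f(x)=\max\{|x|-3,0\}$, $M=7$, $L=1$, $\alpha_t=\gamma_t=2^{-t}$ and $\Omega_t=\{1,\dots,t+2\}$. Put $c_t=1+2^{-t}$ and

$$f_1(x)=x,\qquad f_{t+2}(x)=3\cdot2^{t+1}(x-c_{t+1}),\quad t\ge0.$$

Then $C=(-\infty,0]$, and all the assumptions except (6.1) hold. Start from $x_0=c_0$. If $x_t=c_t$, then $u_t=0$ and $y_t=c_t$. At this point $f_{t+2}$ equals $3$, $f_1$ is at most $2$, and the other available functions are nonpositive. Hence $j(t)=t+2$ and $x_{t+1}=c_{t+1}$. The iterates converge to $1\notin C$.
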